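# Sharp Approximation of Convex Functions by Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maxima of $m$ affine functions approximate Lipschitz convex functions of $n$ variables with worst-case error of order $m^{-2/n}$. We determine what $m$ linear inequalities can achieve when auxiliary variables are allowed. Without any smoothness or curvature assumption, the worst-case error has exact order $(m^2\log m)^{-2/n}$, both uniformly and in weighted $L^p$. We deduce the sharp form of Dudley's theorem for extension complexity in every dimension.

## 1. Introduction

The *extension complexity* $\operatorname{xc}(P)$ of a convex polyhedron $P\subset\mathbb R^{n+1}$ is the least $m$ such that $P$ is an affine image of a polyhedron, of any dimension, defined by $m$ linear inequalities and any number of linear equations. It is at most the number of facets of $P$, and it measures the size of the smallest linear program describing $P$.

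When facets are counted, the approximation of convex bodies (compact convex sets with interior points) is well understood. Dudley [9] and Bronshtein and Ivanov [7] showed that every convex body $K$ in the unit ball $B^{n+1}$ is within Hausdorff distance $\varepsilon$ of a polytope with $O(\varepsilon^{-n/2})$ facets. For $K$ of class $C^2_+$, Gruber [12] proved that the least volume of $P\setminus K$, over circumscribed polytopes with $m$ facets, is asymptotic to a constant times $\Omega(K)^{(n+2)/n}m^{-2/n}$. Here $\Omega$ is the affine surface area.

Baêta [2] obtained a weighted version for functions. For a convex function $u$ on a convex body $X\subset\mathbb R^n$, a continuous weight $\omega>0$ on $\mathbb R^{n+1}$, and $p>0$, put
$$\triangle_p(u,\mathcal A,\omega)=\inf_{l\in\mathcal A}\int_X|u(x)-l(x)|^p\,\omega(x,u(x))\,dx .$$
Let $P^c_{(m)}$ consist of the maxima of at most $m$ affine minorants of $u$. For Lipschitz $u$ of class $C^2_+$, the result of [2] is
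$$\triangle_p(u,P^c_{(m)},\omega)\sim c_{p,n}\Big(\int_X(\det \mathrm D^2u)^{\frac p{n+2p}}\,\omega(x,u(x))^{\frac n{n+2p}}\,dx\Big)^{\frac{n+2p}n}m^{-\frac{2p}n}.\tag{1}$$

Much less is known when facets are replaced by extension complexity. Ben-Tal and Nemirovski [4] showed that $O(\log(1/\varepsilon))$ inequalities suffice for a Euclidean ball of fixed dimension. On the other hand, Fiorini, Rothvoß and Tiwary [11] proved that generic $N$-gons have extension complexity at least of order $\sqrt N$. They also obtained the lower bound $\sqrt{N/\log N}$ for certain $N$-gons with small integer coordinates.

Kwan, Sauermann and Zhao [14] proved upper bounds of the order of the square root of the number of vertices for random polytopes in a ball or on a sphere, and for polygons inscribed in a circle. For arbitrary $N$-gons, Shitov [17] obtained $O(N^{2/3})$. Black, Hertrich, Kober and Loho [5] recently reached $O(\sqrt N)$ for polygons in a model that allows a difference of two linear programs.

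We solve the approximation problem, up to constant factors, for arbitrary Lipschitz convex functions and arbitrary convex bodies. Let $E_{(m)}$ be the class of functions $l:\mathbb R^n\to(-\infty,+\infty]$ whose epigraph is a polyhedron of extension complexity at most $m$. Thus $l(x)$ is the value of a linear program with $m$ inequalities. Let $E^c_{(m)}=E^c_{(m)}(u)$ consist of those $l\in E_{(m)}$ with $l\le u$ on $X$. This class contains $P^c_{(m)}$. Finally, let $\mathcal C(X)$ be the set of convex functions $u:X\to[-1,1]$ with Lipschitz constant at most $1$.

**Theorem 1.** *Let $X\subset\mathbb R^n$ be a convex body, let $p>0$, and let $\omega$ be continuous and positive. There are constants $c,C>0$, depending only on $X,p,\omega$, such that for all $m\ge2$*
$$c\,(m^2\log m)^{-\frac{2p}n}\le\sup_{u\in\mathcal C(X)}\triangle_p(u,E^c_{(m)},\omega)\le C\,(m^2\log m)^{-\frac{2p}n}.$$
*The lower bound also holds for $E_{(m)}$. The upper bound holds uniformly: for every $u\in\mathcal C(X)$ there is $l\in E_{(m)}$ with*
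$$0\le u-l\le C_n\operatorname{diam}(X)\,(m^2\log m)^{-\frac2n}\quad\text{on }X.\tag{2}$$

**Theorem 2.** *Let $n\ge1$ and let $\varepsilon>0$ be sufficiently small, depending on $n$. For every convex body $K\subset B^{n+1}$ there is a polytope $P$ with $K\subset P\subset K+\varepsilon B^{n+1}$ and*
$$\operatorname{xc}(P)\le C_n\frac{\varepsilon^{-n/4}}{\sqrt{\log(1/\varepsilon)}}.$$
*Conversely, there is a convex body $K_\varepsilon\subset B^{n+1}$ such that every polytope within Hausdorff distance $\varepsilon$ of it has extension complexity at least $c_n\varepsilon^{-n/4}/\sqrt{\log(1/\varepsilon)}$.*

Writing $|A|$ for the volume of $A$, we obtain an affine invariant statement.

**Corollary 3.** *For large $m$, the supremum over convex bodies $K\subset\mathbb R^{n+1}$ of*
$$\inf\{|P\setminus K|/|K|:\ P\supset K,\ \operatorname{xc}(P)\le m\}$$
*lies between two positive multiples, depending only on $n$, of $(m^2\log m)^{-2/n}$.*

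So auxiliary variables square the rate in (1) and gain a further logarithm, and in the worst case nothing more can be gained.

The closest earlier work is [14], from which we take the idea of letting distant facets share the same nonnegative factors. That argument uses the fact that the sphere can be covered by caps with bounded overlap. In a general body, a boundary point may be close to many unrelated supporting hyperplanes, and conversely. For a base of the cone of positive semidefinite $3\times3$ matrices, these near-incidences include those of points and lines in the projective plane.

We control such incidences by a weighted $L^2$ inequality valid for all convex functions of superlinear growth (Theorem 7). We then separate them by superimposed codes, in the sense of Kautz and Singleton [13]. The logarithm is gained by storing many facets in a bounded number of coefficients. This is in the spirit of Lupanov's local coding [15] and of a construction of Yarotsky for neural networks [19]. The lower bounds combine the counting method of Rothvoß [16], also used in [11], with the perturbations familiar from the entropy of convex functions [6, 9].

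## 2. Preliminaries

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $n$, and $A\asymp B$ if also $B\lesssim A$. The Euclidean norm is $\|\cdot\|$, and $M^\circ$ is the polar of $M$.

**Nonnegative rank.** For a family $\mathcal G$ of functions on $B^n$, let $\operatorname{rk}_+\mathcal G$ be the least number of nonnegative functions on $B^n$, called *generators*, whose nonnegative linear combinations include $\mathcal G$. No regularity is required of generators. The following is the easy half of the factorization theorem of Yannakakis [18].

**Lemma 4.** *Let $f:B^n\to\mathbb R$, and let $\ell_1,\dots,\ell_k$ be affine functions with $\operatorname{rk}_+\{f-\ell_i\}\le r$. Then some $l\in E_{(r+1)}$ satisfies $\max_i\ell_i\le l\le f$ on $B^n$.*

*Proof.* Write $f-\ell_i=\sum_jU_{ij}F_j$ with $U_{ij}\ge0$ and $F_j\ge0$. Consider the set of $(x,t)$ for which there are $z_0,\dots,z_r\ge0$ with
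$$t-\ell_i(x)=z_0+\sum_jU_{ij}z_j\quad\text{for all }i.$$
This polyhedron is an epigraph, and it lies above every $\ell_i$. Taking $z_0=0$ and $z_j=F_j(x)$ shows that it contains the graph of $f$. ∎

**Convex functions and Macbeath regions.** Let $f:\mathbb R^n\to\mathbb R$ be convex and superlinear, so that the same holds for its Legendre transform $f^*$. Define the *slack*
$$S(x,y)=f(x)+f^*(y)-x\cdot y\ge0,$$
which vanishes exactly when $y\in\partial f(x)$. For $\delta>0$, put
$$T(y,\delta)=\{x:S(x,y)\le\delta\},\qquad T^*(x,\delta)=\{y:S(x,y)\le\delta\},$$
$$M(x,\delta)=\{v:f(x+v)+f(x-v)-2f(x)\le\delta\},\qquad w_\delta(x)=\frac{\delta^{n/2}}{|M(x,\delta)|}.$$
Define $M^*(y,\delta)$ and $w^*_\delta(y)$ in the same way from $f^*$. The symmetric convex bodies $M(x,\delta)$ are functional Macbeath regions. The next lemma adapts their standard properties (see [1, 3, 10]). It applies equally to $f^*$.

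**Lemma 5.** *Write $M=M(x,\delta)$.*

*(a) For $t\ge1$, we have $M\subset M(x,t\delta)\subset tM$.*

*(b) If $x'\in x+tM$ with $0\le t\le1$, then $|S(x',y)-S(x,y)|\le t(S(x,y)+\delta)$ for all $y$.*

*(c) If $x'\in x+\frac14M$, then $\frac16M(x',\delta)\subset M\subset3M(x',\delta)$.*

*(d) We have $\frac\delta2M^\circ\subset T^*(x,\delta)-T^*(x,\delta)\subset4\delta M^\circ$. Hence $|T^*(x,\delta)|\as?ymp\delta^{n/2}w_\delta(x)$.*

*(e) Let $E$ be bounded and $0<t\le\frac14$. Let $Z\subset E$ be maximal such that the sets $z+tM(z,\delta)$, $z\in Z$, are disjoint. Then $Z$ is finite, and for each $x\in E$ there is $z\in Z$ with $x-z\in19t\,(M(x,\delta)\cap M(z,\delta))$.*

*Proof.* Part (a) follows from convexity.

(b) For $v\in M$, the nonnegative numbers $S(x\pm v,y)$ have sum at most $2S(x,y)+\delta$. Convexity gives the upper bound for $S(x\pm tv,y)$. The lower bound follows from $S(x+tv,y)+S(x-tv,y)\ge2S(x,y)$.

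(c) Take $y\in\partial f(x)$. Then $0\le S(\cdot,y)\le\delta$ on $x+M$. So $x'\in x+tM$ implies $(1-t)M\subset M(x',2\delta)\subset2M(x',\delta)$. Apply this with $t=\frac14$, and then with $x,x'$ interchanged and $t=\frac23$.

(d) By (b), $(y-y')\cdot v\le4\delta$ for $y,y'\in T^*(x,\delta)$ and $v\in M$. Conversely, let $v\in\operatorname{bd}M$ and $y_0\in\partial f(x)$. After changing the sign of $v$ if necessary, $S(x+v,y_0)\ge\delta/2$. Thus $S(x+tv,y_0)\ge(t-1)\delta/2$ for all real $t$. By the Hahn–Banach theorem, this minorant extends to an affine minorant of $S(\cdot,y_0)$ on $\mathbb R^n$. If its slope is $y-y_0$, then $y\in T^*(x,\delta)$ and $(y-y_0)\cdot v=\delta/2$. This proves the inclusions. The volume estimate follows from John's theorem.

(e) On bounded sets, $M(z,\delta)$ contains a fixed ball, so $Z$ is finite. The set $x+tM$ meets some $z+tM(z,\delta)$. By (c), each of $M$ and $M(z,\delta)$ lies in $18$ times the other. ∎

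**A normalized class.** Let $\mathcal F$ be the class of convex $f:\mathbb R^n\to\mathbb R$ with $\partial f(x)\subset x+2B^n$ for all $x$. It is closed under the Legendre transform. For $f\in\mathcal F$, integration along segments gives
$$S(x,y)\ge\tfrac12\|x-y\|^2-2\|x-y\|,\qquad f(x+v)+f(x-v)-2f(x)\le(2\|v\|+4)\|v\|.$$
Consequently, for $\delta\le16$,
$$T(y,\delta)\subset y+8B^n,\qquad M(x,\delta)\subset8B^n,\qquad M(x,1)\supset\tfrac15B^n,\tag{3}$$
and likewise for $T^*$ and $M^*$.

## 3. A Framework of Slack Functions and Applications

The upper bounds of Section 1 will be deduced in Section 6 from the following result.

**Theorem 6.** *Let $f\in\mathcal F$ satisfy $\partial f(B^n)\subset B^n$, and let $\varepsilon>0$ be sufficiently small, depending on $n$. There is a finite family of affine minorants $\ell_i$ of $f$ such that $f-\max_i\ell_i\le5\varepsilon$ on $B^n$ and*
$$\operatorname{rk}_+\{f-\ell_i\}\lesssim\varepsilon^{-n/4}/\sqrt{\log(1/\varepsilon)}.$$

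The geometric input is an incidence inequality, proved in Section 4.

**Theorem 7.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and superlinear, let $\delta>0$, and let $0\le\gamma\le1/(4n)$. For all measurable $\phi,\psi\ge0$,*
$$\iint_{\{S\le\delta\}}\big(w_\delta(x)w^*_\delta(y)\big)^\gamma\phi(x)\psi(y)\,dx\,dy\lesssim\delta^{n/2}\|\phi\|_2\|\psi\|_2 .$$

The case $\gamma=0$ is closely related to the Davies–Gaffney estimate for the heat kernel [8]. The additional weight will allow us to treat the degenerate part of $f$ at negligible cost.

For the rest of this section, let $f\in\mathcal F$. By Lemma 5(d), (3) and Theorem 7 with $\gamma=0$ and $\psi=\mathbf 1_{20B^n}$, we have $\int_{12B^n}w_\delta\phi\lesssim\|\phi\|_2$. Thus
$$\|w_\delta\|_{L^2(12B^n)}+\|w^*_\delta\|_{L^2(12B^n)}\lesssim1\qquad(\delta\le16).\tag{4}$$

**Lemma 8.** *For $\delta\le1$, we have $\int_{4B^n}\operatorname{diam}T(y,\delta)\,dy\lesssim\sqrt\delta$.*

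*Proof.* Let $e$ be a coordinate vector and $r=\sqrt\delta$. For $x\in T(y,\delta)$ we have $f^*(y\pm re)\ge f^*(y)-\delta\pm r\,x\cdot e$. So the width of $T(y,\delta)$ in direction $e$ is at most
$$r^{-1}\big(f^*(y+re)+f^*(y-re)-2f^*(y)+2\delta\big).$$
The gradient of $f^*$ is bounded by $7$ on $5B^n$. Hence the second difference has integral $O(r^2)$ on each chord of $4B^n$ parallel to $e$. Integrate and sum over $e$. ∎

Let $\delta_0\le1$. A finite set $Y\subset3B^n$ is a *$\delta_0$-packing* if the *regions* $y+\frac1{20}M^*(y,\delta_0)$, $y\in Y$, are disjoint. These regions lie in $4B^n$. If $y'$ is in the region of $y$ and $\delta\ge\delta_0$, Lemma 5(b) gives
$$T(y,\delta)\subset T(y',2\delta),\qquad T(y',\delta)\subset T(y,2\delta).\tag{5}$$
By Lemma 5(c), the integral of $w^*_{\delta_0}$ over each region is of order $\delta_0^{n/2}$. If $F$ is the union of the regions, (4) therefore gives
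$$\#Y\asymp\delta_0^{-n/2}\int_Fw^*_{\delta_0}\lesssim\delta_0^{-n/2}|F|^{1/2}.\tag{6}$$

**Lemma 9.** *If $Y$ is a $\delta_0$-packing and $\delta_0\le\delta\le4$, then*
$$I_\delta:=\sum_{y\in Y}\int_{T(y,\delta)}\frac{dx}{|M(x,\delta)|}\lesssim\delta_0^{-n/2}\big(\delta_0^{n/2}\,\#Y\big)^{\frac1{4n+1}}.$$

*Proof.* Put $\psi=w^*_{\delta_0}\mathbf 1_F$. Then $\|\psi\|_2\lesssim1$ and $\|\psi\|_1\asymp\delta_0^{n/2}\#Y$. By (5) and Lemma 5(a),
$$\delta_0^{n/2}I_\delta\lesssim\delta^{-n/2}\iint_{\{S\le2\delta\}}w_{2\delta}(x)\psi(y)\,dx\,dy .$$
Only $x\in12B^n$ contributes. Let $R>0$. By Theorem 7 and (4), the pairs with $w_{2\delta}(x)w^*_{2\delta}(y)>R$ contribute $O(R^{-1/(4n)})$. Since $|T(y,2\delta)|\asymp\delta^{n/2}w^*_{2\delta}(y)$, the other pairs contribute $O(R\|\psi\|_1)$. Take $R=\|\psi\|_1^{-4n/(4n+1)}$. ∎

We now turn this incidence bound into a factorization.

**Proposition 10.** *Let $\delta_0$ be sufficiently small, depending on $n$, and put $L_0=\log_2(1/\delta_0)$. Let $Y$ be a $\delta_0$-packing. For $y\in Y$, let $\ell_y$ be an affine minorant of $f$ on $\mathbb R^n$ with slope $y$, and suppose that the sets $\{f-\ell_y\le\delta_0\}$ are disjoint. If $g:B^n\to\mathbb R$ satisfies $g\ge\max_y\ell_y$ and $|g-f|\le\delta_0/L_0^2$, then*
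$$\operatorname{rk}_+\{g-\ell_y:y\in Y\}\lesssim L_0^{n+1}\Big(1+\delta_0^{-n/4}\big(\delta_0^{n/2}\#Y\big)^{\frac1{8n+2}}\Big).$$

*Proof.* Let $k\ge1$ be the least integer with $k^2\ge I_\delta$ for all $\delta\in[\delta_0,4]$. By Lemma 9, it suffices to find $O(L_0^{n+1}k)$ generators. Put
$$\sigma_y=f-\ell_y,\qquad H=\lceil nL_0\rceil,\qquad\eta=\frac1{20H},\qquad t=\frac\eta{19n}.$$
Since $\sigma_y-S(\cdot,y)$ is a nonnegative constant, Lemma 5(b) holds for $\sigma_y$.

*Cells.* Call the numbers $2^j\delta_0\le1$, $j\ge0$, levels. For $x\in B^n$, let $\delta(x)$ be the largest level $\delta$ such that at most $k$ slopes satisfy $\sigma_y(x)\le\delta$. It exists by the disjointness assumption.

For each level $\delta$, apply Lemma 5(e) to $\{x:\delta(x)=\delta\}$. This gives centres $x_a$ with levels $\delta_a$. Write $M_a=M(x_a,\delta_a)$.

If $\delta_a$ is not the top level, then $x_a+tM_a\subset T(y,4\delta_a)$ for more than $k$ slopes $y$. By Lemma 5(a) and (c), the number of centres at such a level $\delta$ is $O(t^{-n}I_{4\delta}/k)$. By (3), the top level has $O(t^{-n})$ centres. The total number of centres is therefore
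$$R\lesssim L_0^{n+1}k.$$

By Auerbach's lemma, there is a parallelepiped $P_a$ with $19tM_a\subset P_a\subset\eta M_a$. Partition $B^n$ into cells $X_a\subset x_a+P_a$. Let $\tau_a$ be a supporting affine function of $f$ at $x_a$, and define the prism
$$\Delta_a=\{(x,z):x\in x_a+P_a,\ |z-\tau_a(x)|\le2\eta\delta_a\}.$$
On its base, $0\le f-\tau_a\le\eta\delta_a$. Also $|g-f|\le\eta\delta_a$ for small $\delta_0$. So $\Delta_a$ contains the graph of $g$ over $X_a$, and
$$|z-\ell_y(x)-\sigma_y(x_a)|\le\eta\,(\sigma_y(x_a)+4\delta_a)\qquad\text{on }\Delta_a.\tag{7}$$

Let $Y_a=\{y:\sigma_y(x_a)\le\delta_a\}$, so that $\#Y_a\le k$. Call $y$ *near* $a$ if $\sigma_y(x_a)\le5\eta\delta_a$. By (7), on $\Delta_a$,
$$z-\ell_y(x)\ \begin{cases}\le\delta_a/(2H)&\text{if $y$ is near $a$},\\ \ge0&\text{if $y$ is not near $a$},\\ \ge\delta_a/2&\text{if }y\notin Y_a.\end{cases}\tag{8}$$

*Colours.* Choose independent uniformly random maps $\varphi_1,\dots,\varphi_H:Y\to\{1,\dots,2k\}$. Give $y$ the $H$ colours $(i,\varphi_i(y))$. For $y\in Y_a$, the probability that each of its colours is shared with another member of $Y_a$ is at most $2^{-H}\le\delta_0^n$. There are at most $Rk\lesssim L_0^{n+1}\delta_0^{-n/2}$ pairs $(a,y)$ with $y\in Y_a$. So we can fix the maps in such a way that every $y\in Y_a$ has a colour $c_a(y)$ carried by no other member of $Y_a$.

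For each colour $c$, define $F_c\ge0$ as follows. On $X_a$, put $F_c=g-\ell_y$ if $c=c_a(y)$ for some $y$ near $a$, and $F_c=0$ otherwise. Consider the remainder
$$g-\ell_y-\sum_{i=1}^HF_{(i,\varphi_i(y))}.$$
On $X_a$ it equals $A_{a,y}(x,g(x))$ for an affine function $A_{a,y}$ that is nonnegative on $\Delta_a$. Indeed, there are three cases, and (8) covers the last two.

- If $y$ is near $a$, then $A_{a,y}=0$.
- If $y\in Y_a$ is not near $a$, then $A_{a,y}=z-\ell_y(x)$.
- If $y\notin Y_a$, then $A_{a,y}$ is $z-\ell_y(x)$ minus at most $H$ terms $z-\ell_{y'}(x)$ with $y'$ near $a$.

For $x\in X_a$, write $(x,g(x))$ as a convex combination of the $2^{n+1}$ vertices of $\Delta_a$. The coefficients, extended by zero outside $X_a$, generate all the remainders. Together with the $F_c$, they give $2kH+2^{n+1}R$ generators. ∎

## 4. Proof of Theorem 7

Replacing $f$ by $f(\sqrt\delta\,\cdot)/\delta$, we may assume that $\delta=1$.

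**One variable.** Write $M(x,1)=[-\mu(x),\mu(x)]$ and $M^*(y,1)=[-\mu^*(y),\mu^*(y)]$. Put
$$\mathcal K(x,y)=\mathbf 1_{\{S(x,y)\le1\}}\big(\mu(x)\mu^*(y)\big)^{-1/4}.$$
If $x\in T(y,1)$ has distance $d(x)$ from the nearer endpoint of this interval, then $d(x)\in M(x,2)$. Hence $d(x)\le2\mu(x)$. Also $|T(y,1)|\le4/\mu^*(y)$ by Lemma 5(d). Therefore
$$\int\mathcal K(x,y)\mu(x)^{-1/2}dx\lesssim\mu^*(y)^{-1/4}\int_{T(y,1)}d(x)^{-3/4}dx\lesssim\mu^*(y)^{-1/2}.$$
The same estimate holds with $x$ and $y$ interchanged. By Schur's test, $\mathcal K$ defines an operator on $L^2(\mathbb R)$ whose norm is bounded by an absolute constant.

**Partial Legendre transforms.** For $1\le k\le n$, write $y_{<k}=(y_1,\dots,y_{k-1})$ and $x_{>k}=(x_{k+1},\dots,x_n)$. With these as parameters, define
$$f_k(s)=\min_{\xi\in\mathbb R^{k-1}}\big(f(\xi,s,x_{>k})-\xi\cdot y_{<k}\big).$$
This is a finite, convex, superlinear function of $s$. Let $S_k,\mu_k,\mu_k^*,\mathcal K_k$ be the associated one-dimensional objects, evaluated at $(x_k,y_k)$ unless indicated otherwise.

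We have $f_1(x_1)=f(x)$, $f_k^*(y_k)=-f_{k+1}(x_{k+1})$ for $k<n$, and $f_n^*(y_n)=f^*(y)$. Hence
$$S=S_1+\dots+S_n,\qquad S_k\ge0 .$$
The kernel $\mathcal K_1\cdots\mathcal K_n$ is that of a composition of $n$ operators. The $k$-th replaces the variable $x_k$ by $y_k$ and leaves $(y_{<k},x_{>k})$ fixed. By Fubini's theorem, each is bounded on $L^2(\mathbb R^n)$. So it suffices to prove that
$$\big(w_1(x)w_1^*(y)\big)^\gamma\lesssim\prod_k(\mu_k\mu_k^*)^{-1/4}\qquad\text{whenever }S(x,y)\le1.\tag{9}$$

**Asymmetry.** Fix such a pair, and let $C=T(y,2)-x$. Let $C_k$ be the projection of $C$ onto the coordinates $k,\dots,n$. Its chord through the origin in direction $e_k$ is
$$J_k=\Big\{s:S_k(x_k+s,y_k)+\sum_{i>k}S_i\le2\Big\}.$$
By Lemma 5(b), $J_k\supset[-\mu_k/2,\mu_k/2]$. By Lemma 5(d), $|J_k|\le8/\mu_k^*$. Thus
$$-J_k\subset b_kJ_k,\qquad b_k=\frac{16}{\mu_k\mu_k^*}\ge2.$$

Suppose that $-C_{k+1}\subset aC_{k+1}$, and let $v\in C_k$. Choose $v'\in C_k$ such that $v+av'$ is parallel to $e_k$. Then $(v+av')/(1+a)\in J_ke_k$, so
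$$-v\in av'+(1+a)b_kC_k\subset\big(a+(1+a)b_k\big)C_k .$$
Starting from $C_n=J_n$, induction gives $-C\subset bC$, where $1+b=\prod_k(1+b_k)$. It follows that
$$b^{-1}C\subset C\cap(-C)\subset M(x,4)\subset4M(x,1).$$
By Lemma 5(d),
$$w_1(x)w_1^*(y)\asymp\frac{|T(y,1)|}{|M(x,1)|}\le(4b)^n .$$
Since $1\le b\lesssim\prod_k(\mu_k\mu_k^*)^{-1}$ and $n\gamma\le\frac14$, this proves (9), and with it Theorem 7. ∎

## 5. Proof of Theorem 6

Put $h=\sqrt\varepsilon$, $N=h^{-n}$ and $L=\log_2(1/\varepsilon)$. Let $\lambda=\lfloor\varepsilon^{-\kappa}\rfloor$, where $\kappa\in(0,1/60]$ depends only on $n$ and will be fixed in Step 2. For small $\varepsilon$, every fixed positive power of $\lambda$ exceeds every fixed power of $L$. We use the scales
$$s=\lambda^{10}h,\qquad\rho=\lambda^{15}h,\qquad\delta_1=\lambda^{28}\varepsilon,\qquad\delta_2=4n^2s\rho=4n^2\lambda^{-3}\delta_1 .$$

Let $Y$ be a maximal $\varepsilon$-packing in $B^n$. By (6), $\#Y\lesssim N$. By Lemma 5(e) and (b), every $x\in B^n$ has $S(x,y)\le\varepsilon$ for some $y\in Y$. It therefore suffices to find affine functions $\ell_y$, $y\in Y$, with
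$$0\le f-\ell_y\le2S(\cdot,y)+3\varepsilon\quad\text{on }\mathbb R^n\tag{10}$$
and $\operatorname{rk}_+\{f-\ell_y\}\lesssim\sqrt{N/L}$.

**Step 1. Exceptional slopes.** Call $y\in Y$ exceptional if $\operatorname{diam}T(y,\delta_1)>\rho$. By (5) and Lemma 8, the regions of these slopes have total volume $O(\sqrt{\delta_1}/\rho)=O(1/\lambda)$. By (6), there are $O(N\lambda^{-1/2})$ of them.

For each remaining $y$, choose $x_y\in\partial f^*(y)$ and put $z_y=x_y+y\in4B^n$. Since
$$(x_y-x_{y'})\cdot(y-y')=S(x_y,y')+S(x_{y'},y)\ge0,\tag{11}$$
both $\|x_y-x_{y'}\|$ and $\|y-y'\|$ are at most $\|z_y-z_{y'}\|$.

Divide these slopes into *groups* according to the cube of the grid of mesh $s$ containing $z_y$. There are $O(s^{-n})$ groups. In each group $G$, choose one slope $y_G$ and write $x_G=x_{y_G}$. Assign $G$ to the cube $Q$ of the grid of mesh $\rho$ containing $x_G$. All grid cubes are half-open.

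Call $Q$ *heavy* if it receives more than $\lambda^{5n+1}$ groups, and declare the slopes in these groups exceptional as well. The $2\rho$-neighbourhood $E$ of the heavy cubes has volume $O(1/\lambda)$. Let $F$ be the union of the regions of the new exceptional slopes. By (5), $T(y',\varepsilon)\subset E$ for $y'\in F$. Lemma 5(d) and Theorem 7 give
$$\int_Fw^*_\varepsilon\lesssim\varepsilon^{-n/2}\iint_{\{S\le\varepsilon\}}\mathbf 1_E(x)\mathbf 1_{4B^n}(y)\,dx\,dy\lesssim\lambda^{-1/2}.$$
By (6), there are $O(N\lambda^{-1/2})$ exceptional slopes in all.

For exceptional $y$, define $\ell_y$ by $f-\ell_y=S(\cdot,y)+2\varepsilon$. Proposition 10, with $\delta_0=\varepsilon$ and $g=f$, bounds the nonnegative rank of these functions by a constant times
$$L^{n+1}\big(1+\sqrt N\,\lambda^{-1/(16n+4)}\big)\lesssim\sqrt{N/L}.$$
From now on we consider only the other slopes, their groups, and the cubes $Q$ receiving these groups. Number the groups of each cube by integers $\chi\le\lambda^{5n+1}$.

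**Step 2. Encoding the minorants.** We round the supporting functions so that they can be listed using $O(N/L)$ words from a small dictionary.

Let $y\in G$. Put $f_G(v)=S(x_G+v,y_G)$ and $v_y=x_y-x_G$. Let $t_y\ge1$ be the least power of two with $\operatorname{diam}T(y,\varepsilon)\le t_yh$. Then $t_y\le2\lambda^{15}$, and convexity gives
$$\|x-x_y\|\le t_yh\,\big(1+S(x,y)/\varepsilon\big).\tag{12}$$
Choose $\xi_y\in\frac h{nt_y}\mathbb Z^n$ with $\|\xi_y-(y-y_G)\|\le h/t_y$. Let $\alpha_y$ be the least element of $\varepsilon\mathbb Z$ that is at least $\xi_y\cdot v_y-f_G(v_y)+\varepsilon$. Define the affine function $\ell_y$ by
$$(f-\ell_y)(x)=S(x,y_G)-\xi_y\cdot(x-x_G)+\alpha_y.\tag{13}$$
The right side equals $S(x,y)+(y-y_G-\xi_y)\cdot(x-x_y)$ plus a constant in $[\varepsilon,2\varepsilon]$. So (12) implies (10). Taking $x=x_G$ shows that $\alpha_y\ge0$. Moreover, $\alpha_y\lesssim s^2$ and
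$$\xi_y\in\Pi:=[-2\sqrt n\,s,\,2\sqrt n\,s]^n.$$

Let $\bar v_y$ be a point of $h\mathbb Z^n$ nearest to $v_y$. Call $(t_y,\xi_y,\alpha_y,\bar v_y)$ the *record* of $y$. There are at most $\lambda^{C}$ possible records. In this step, $C$ denotes constants depending only on $n$, and not on $\kappa$.

Divide the cube defining $G$ into subcubes of side $h$. Enumerate them so that consecutive ones are adjacent, and order $G$ according to the subcube containing $z_y$. If $y$ has predecessor $y'$, let $D_y\ge1$ be the least power of two with $\|z_y-z_{y'}\|\le D_yh$. Give $y$ the integer *weight* $\beta_y=\log_2(2D_yt_y)\ge1$.

The enumeration gives $\sum D_y\lesssim s^{-n}(s/h)^n+\#Y\lesssim N$. By (5), the Cauchy–Schwarz inequality, (4) and Lemma 8,
$$\sum_y\sqrt{t_y}\lesssim N\int_{4B^n}w^*_\varepsilon(y)\big(1+h^{-1}\operatorname{diam}T(y,2\varepsilon)\big)^{1/2}dy\lesssim N .$$
Hence $\sum\beta_y\lesssim N$.

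Given the record of $y'$ and the number $\beta_y$, there are at most $2^{C\beta_y}$ possibilities for the record of $y$. To see this, note first that $t_y,D_y\le2^{\beta_y}$, and that $\xi_y-\xi_{y'}$ and $\bar v_y-\bar v_{y'}$ are $O(D_yh)$. Next, (10) and (11) give
$$\alpha_y-\alpha_{y'}-(\xi_y-\xi_{y'})\cdot v_{y'}=(f-\ell_y)(x_{y'})+O(\varepsilon)=O(D_y^2\varepsilon).$$
The same bound holds with $\bar v_{y'}$ in place of $v_{y'}$, which leaves $O(D_y^2)$ choices for $\alpha_y$.

Cut each group greedily into runs such that, in each run, the weights of all elements except the first sum to at most $\log_2\lambda$. The number of runs is at most the number of groups plus $\sum\beta_y/\log_2\lambda$. It is thus bounded by some
$$W\asymp N/L.$$

The *word* of a run consists of the number $\chi$ of its group and its sequence of records. There are at most $\lambda$ sequences of positive integers with sum at most $\log_2\lambda$. So there are at most $\lambda^q$ different words, for an integer $q$ depending only on $n$. We now fix $\kappa=1/(60+16q)$, which gives
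$$\lambda^{2q+1}\le\varepsilon^{-1/8}\lesssim\sqrt{N/L}.\tag{14}$$

For each cube $Q$, list the distinct words of its runs, and let $n_Q$ be the length of the list. Then $1\le n_Q\le\lambda^q$ and $\sum n_Q\le W$.

**Step 3. A table of words.** Let $\hat Q$ be the cube concentric with $Q$ of side $3\rho$. Split the cubes into $3^n$ classes, in each of which the $\hat Q$ are disjoint. It suffices to treat one class.

Let $r=\lceil\sqrt W\rceil$. Place the cubes in an array with $r$ rows, column by column, in decreasing order of $n_Q$. Complete the array with at least one empty entry. This needs at most $r+1$ columns. Write $n_{a,j}$ for the length of the list in position $(a,j)$. The maximum in a column is at most the average in the preceding one, so
$$\sum_j\max_an_{a,j}\le\lambda^q+W/r\lesssim r.\tag{15}$$
For $x\in B^n$, let $(a(x),j(x))$ be the position of the cube with $x\in\hat Q$. If there is none, use a fixed empty entry.

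Represent the words, and one blank symbol, by unit vectors in $\mathbb R^{q+2}$ at mutual distance at least $1/\lambda$. This is possible for large $\lambda$. Let $U_i(a,j)$ represent the $i$-th word in position $(a,j)$, or the blank if $i>n_{a,j}$. Write $U_i(x)=U_i(a(x),j(x))$.

If $x\in\hat Q$ and $Q$ has a group $G'$ numbered $\chi$, put
$$V_\chi(x)=x-x_{G'},\qquad e_\chi(x)=\min\{S(x,y_{G'}),\delta_2\}.$$
Otherwise put $V_\chi(x)=0$ and $e_\chi(x)=0$. In all cases,
$$|\xi\cdot V_\chi(x)|\le\delta_2\qquad(\xi\in\Pi).\tag{16}$$

Now let $y$ belong to the group $G$, numbered $\chi$, of the cube in position $(a,j)$. Suppose that the word of its run is the $i$-th in the list, and put $U=U_i(a,j)$. Write positions as pairs of binary numbers, with $\Lambda\lesssim L$ digits in total. Let $\operatorname{Ham}(x)$ be the number of digits in which $(a(x),j(x))$ and $(a,j)$ differ. By (13), $f-\ell_y=A_1+A_2+A_3$, where
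$$\begin{aligned}
A_1(x)&=e_\chi(x)-\xi_y\cdot V_\chi(x)+\alpha_y+\lambda^2\delta_2\|U_i(x)-U\|^2,\\
A_2(x)&=\lambda^2\delta_2\big(4(q+2)\operatorname{Ham}(x)-\|U_i(x)-U\|^2\big),\\
A_3(x)&=S(x,y_G)-\xi_y\cdot(x-x_G)-e_\chi(x)+\xi_y\cdot V_\chi(x)-4(q+2)\lambda^2\delta_2\operatorname{Ham}(x).
\end{aligned}$$
We show that each of the three families, as $y$ varies, has nonnegative rank $O(\sqrt{N/L})$.

**Step 4. The functions $A_1$.** These are nonnegative. If $U_i(x)\ne U$, the last term is at least $\delta_2$, and (16) applies.

If $U_i(x)=U$, the cube in position $(a(x),j(x))$ carries the same word. Its group $G'$ numbered $\chi$ then contains a slope $y'$ with $\xi_{y'}=\xi_y$ and $\alpha_{y'}=\alpha_y$. Thus $A_1(x)$ is the smaller of the two nonnegative numbers $(f-\ell_{y'})(x)$ and $\delta_2-\xi_y\cdot V_\chi(x)+\alpha_y$.

The function $A_1$ is determined by $i$, the word, and a place within the word. So there are at most $\lambda^{2q+1}$ such functions. By (14), we may take all of them as generators.

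**Step 5. The functions $A_2$.** Put $\Delta(x)=\mathbf 1_{\{a(x)\ne a\}}+\mathbf 1_{\{j(x)\ne j\}}$. Let $\theta(\cdot,\cdot)$ be one coordinate of $U_i(\cdot,\cdot)$, so that $|\theta|\le1$. Then
$$\begin{aligned}
2\Delta(x)\pm\big(\theta(a(x),j(x))-\theta(a,j)\big)
&=\Big[2\cdot\mathbf 1_{\{j(x)\ne j\}}\pm\big(\theta(a(x),j(x))-\theta(a(x),j)\big)\Big]\\
&\quad+\Big[2\cdot\mathbf 1_{\{a(x)\ne a\}}\pm\big(\theta(a(x),j)-\theta(a,j)\big)\Big].
\end{aligned}\tag{17}$$
Both brackets are nonnegative. The first is determined by $j$, $i$, the coordinate and the sign. By (15), there are $O(r)$ such functions. The second depends on $x$ only through $a(x)$, so it is generated by the $r$ indicators of the rows.

Combine the two signs in (17) with coefficients $(1\pm\theta(a,j))/2$, and sum over the coordinates. Since $U$ and $U_i(x)$ are unit vectors, the result is
$$2(q+2)\Delta(x)+U\cdot(U_i(x)-U)=2(q+2)\Delta(x)-\tfrac12\|U_i(x)-U\|^2 .$$
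Finally, $\operatorname{Ham}-\Delta$ is the sum of a nonnegative function of $a(x)$ and a nonnegative function of $j(x)$. After adding the indicators of the columns, we have $O(r)$ generators for all the $A_2$.

**Step 6. The functions $A_3$.** Let $b_\nu(x)$ be the $\nu$-th digit of $(a(x),j(x))$. For a vertex $\xi$ of $\Pi$ and $b\in\{0,1\}$, put
$$g=f-e_\chi+\xi\cdot V_\chi-4(q+2)\Lambda\lambda^2\delta_2\,|b_\nu(\cdot)-b|-\delta_2.$$
Define the affine function $\ell^G$ by
$$(f-\ell^G)(x)=S(x,y_G)-\xi\cdot(x-x_G)+\delta_2 .$$
Write $\xi_y$ as a convex combination of the vertices of $\Pi$, and average over $\nu$. This expresses $A_3$ as a convex combination of functions $g-\ell^G$, in which $b$ is the $\nu$-th digit of $(a,j)$.

Fix $(\chi,\xi,\nu,b)$, and hence $g$. Let $G$ range over the groups numbered $\chi$ whose cubes have $\nu$-th digit $b$. There is at most one such group per cube. We check the hypotheses of Proposition 10 with $\delta_0=\delta_1/4$.

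First, $|g-f|\lesssim L\delta_1/\lambda$. Hence $|g-f|\le\delta_0/L^2$ for small $\varepsilon$.

Second, $\operatorname{diam}T(y_G,\delta_1)\le\rho$. So $S(x,y_G)\ge\delta_1\|x-x_G\|/\rho$ whenever $\|x-x_G\|\ge\rho$. Also $\rho\|\xi\|\le\delta_2\le\delta_0/4$. If $Q$ is the cube of $G$, it follows that
$$f-\ell^G\ge0\ \text{ on }\mathbb R^n,\qquad f-\ell^G\ge2\delta_0\ \text{ outside }\hat Q.\tag{18}$$
In particular, the sets $\{f-\ell^G\le\delta_0\}$ are disjoint.

Third, on $B^n\cap\hat Q$ we have $g-\ell^G=S(\cdot,y_G)-e_\chi\ge0$. On the rest of $B^n$, the inequality $g\ge\ell^G$ follows from (18) and the bound on $|g-f|$.

Fourth, the slopes $y_G+\xi$ form a $\delta_0$-packing. Indeed, $S(\cdot,y_G+\xi)$ equals $f-\ell^G$ minus its minimum, and this minimum lies in $[0,\delta_2]$. For $G'\ne G$, we therefore have
$$S(x_G,y_G+\xi)\le\tfrac14\delta_0,\qquad S(x_G,y_{G'}+\xi)\ge\tfrac74\delta_0 .$$
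By Lemma 5(b), $S(x_G,\cdot)<\delta_0$ on the region of the first slope and $S(x_G,\cdot)>\delta_0$ on that of the second.

Proposition 10 and (6) now give
$$\operatorname{rk}_+\{g-\ell^G\}\lesssim L^{n+1}\delta_1^{-n/4}=L^{n+1}\lambda^{-7n}\sqrt N .$$
There are $O(\lambda^{5n+1}L)$ choices of $(\chi,\xi,\nu,b)$. So the functions $A_3$ have nonnegative rank $O(L^{n+2}\lambda^{1-2n}\sqrt N)$, which is $O(\sqrt{N/L})$.

Steps 1, 4, 5 and 6 together prove Theorem 6. ∎

## 6. Proof of Theorem 1 and Theorem 2

The lower bounds use the following form of the counting argument of [11, 16].

**Lemma 11.** *Let $m\ge2$ and $0<\eta\le\frac12$. Consider a family of polytopes in $2B^{n+1}$ with extension complexity at most $m$ and mutual Hausdorff distances greater than $\eta$. The logarithm of its cardinality is $O(m^2\log(m/\eta))$.*

*Proof.* Write a member as $P=\pi(Q)$, where $Q$ has at most $m$ inequalities. Since $P$ is bounded, $\pi$ is constant along lines in $Q$, so we may assume that $Q$ contains no line. Bounding the sum of the slacks of its inequalities by a large constant then makes $Q$ bounded without changing $P$.

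Thus $Q$ is a polytope of dimension $k\le m$ with at most $m+1$ facets. By John's theorem, we may assume that $B^k\subset Q\subset kB^k$. Write
$$Q=\{z:a_i\cdot z\le1,\ 1\le i\le m+1\},\qquad\pi z=Az+b.$$
Then $\|a_i\|\le1$, $\|A\|\le2$ and $\|b\|\le2$.

Suppose that two members have the same $k$ and that their corresponding entries differ by at most $\zeta$. Then $Q\subset(1+\zeta m^2)Q'$, and conversely. So their Hausdorff distance is $O(\zeta m^3)$. Take $\zeta$ to be a small multiple of $\eta/m^3$. Each member is then determined by $k$ and by its $O(m^2)$ entries rounded to precision $\zeta$. ∎

*Proof of Theorem 1.* To prove (2), translate and rescale so that $X\subset B^n$. Extend $u$ to a convex $1$-Lipschitz function on $\mathbb R^n$. Then
$$f=u+\tfrac12\operatorname{dist}(\cdot,B^n)^2$$
satisfies the hypotheses of Theorem 6 and equals $u$ on $X$. For large $m$, take $\varepsilon$ to be a sufficiently large multiple of $(m^2\log m)^{-2/n}$. Theorem 6 and Lemma 4 then give (2). For bounded $m$, a constant minorant suffices. Integration gives the weighted upper bound.

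For the lower bound, constants may depend on $X,p,\omega$. After a translation, $X$ contains a cube $X_0\subset B^n$ centred at the origin. Divide it into $J^n$ equal subcubes. Let $\phi_i$ be the rescaled copy, supported in the $i$-th subcube, of a fixed smooth bump with values in $[0,1]$ that equals $1$ on the concentric cube of half the side length. For $\sigma\in\{0,1\}^{J^n}$, put
$$u_\sigma(x)=c_1\|x\|^2+\eta\sum_i\sigma_i\phi_i(x),\qquad\eta=c_2J^{-2}.$$
If $c_1$ and then $c_2$ are small enough, $u_\sigma\in\mathcal C(X)$ and $0\le u_\sigma\le\frac12$ for all $J$.

By the Varshamov–Gilbert bound, we can select at least $e^{J^n/8}$ vectors $\sigma$ with mutual Hamming distances at least $J^n/4$. Any two selected functions differ by $\eta$ on a subset of $X_0$ of volume at least $v_0=2^{-n-2}|X_0|$.

Suppose that each selected $u_\sigma$ has an approximant $l_\sigma\in E_{(m)}$ with
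$$\int_{X_0}|u_\sigma-l_\sigma|^p\le\frac{v_0}4\Big(\frac\eta4\Big)^p.\tag{19}$$
Then $|u_\sigma-l_\sigma|\le\eta/4$ outside a set of volume $v_0/4$. The polytopes $\operatorname{epi}l_\sigma\cap(X_0\times[-1,1])$ therefore have mutual symmetric differences of volume at least $v_0\eta/4$. By Steiner's formula, their mutual Hausdorff distances exceed a constant times $\eta$. Their extension complexities are at most $m+2n+2$, so Lemma 11 gives
$$J^n\le Cm^2\log(mJ).\tag{20}$$
This is false for $J=\lceil C'(m^2\log m)^{1/n}\rceil$ with $C'$ large. Hence for some $\sigma$ no $l_\sigma\in E_{(m)}$ satisfies (19). Since $\omega$ has a positive minimum on $X\times[-1,1]$, the lower bound follows. ∎

*Proof of Theorem 2.* Let $h_K$ be the support function of $K$, and put
$$u(x)=\max_{y\in[-1,1]^n}\big(x\cdot y-h_K(y,-1)\big).$$
This function is convex and $\sqrt n$-Lipschitz, and $K\subset\operatorname{epi}u$. By (2), after normalization, there is a function $l$ with $u-\varepsilon\le l\le u$ on $[-1,1]^n$ whose epigraph has extension complexity $O(\varepsilon^{-n/4}/\sqrt{\log(1/\varepsilon)})$.

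Repeat the construction for all $2n+2$ signed coordinate directions. Let $P$ be the intersection of the resulting epigraphs with $[-1,1]^{n+1}$. Extension complexity is subadditive under intersection, so $P$ satisfies the required bound. Moreover, $K\subset P$, and $h_P\le h_K+\varepsilon$ on the boundary of $[-1,1]^{n+1}$. By homogeneity this inequality also holds on the unit sphere, which gives $P\subset K+\varepsilon B^{n+1}$.

For the converse, use the selected functions above with $X=B^n$, and put
$$K_\sigma=\tfrac12\big(\operatorname{epi}u_\sigma\cap(X_0\times[-1,1])\big)\subset B^{n+1}.$$
The volumes of their mutual symmetric differences, and their mutual Hausdorff distances, are at least $cJ^{-2}$. Choose $J\asymp\varepsilon^{-1/2}$ so that the distances exceed $3\varepsilon$. If every $K_\sigma$ is within $\varepsilon$ of a polytope of extension complexity at most $m$, Lemma 11 gives $\varepsilon^{-n/2}\lesssim m^2\log(m/\varepsilon)$. This implies the stated lower bound. ∎

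*Proof of Corollary 3.* By affine invariance and John's theorem, we may assume that $\frac1{n+1}B^{n+1}\subset K\subset B^{n+1}$. The polytope of Theorem 2 then lies in $(1+(n+1)\varepsilon)K$, which gives the upper bound.

For the lower bound, suppose that every $K_\sigma$ has an approximant $P_\sigma\supset K_\sigma$ with $\operatorname{xc}(P_\sigma)\le m$ and $|P_\sigma\setminus K_\sigma|\le cJ^{-2}/3$. Intersect these approximants with $\frac12(X_0\times[-1,1])$. The resulting polytopes have mutual symmetric differences of volume at least $cJ^{-2}/3$. Lemma 11 again gives (20), and the same choice of $J$ yields a contradiction. ∎

## References

1. R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount, *Optimal bound on the combinatorial complexity of approximating polytopes*, ACM Trans. Algorithms **18** (2022).
2. F. M. Baêta, *Asymptotic weighted approximation of convex functions*, arXiv preprint, 2025.
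3. I. Bárány and D. G. Larman, *Convex bodies, economic cap coverings, random polytopes*, Mathematika **35** (1988), 274–291.
4. A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res. **26** (2001), 193–205.
5. A. E. Black, C. Hertrich, S. Kober, and G. Loho, *Two linear programs are better than one*, 2026, arXiv:2610.15909.
6. E. M. Bronshtein, *ε-entropy of convex sets and functions*, Siberian Math. J. **17** (1976), 393–398.
7. E. M. Bronshtein and L. D. Ivanov, *The approximation of convex sets by polyhedra*, Siberian Math. J. **16** (1975), 852–853.
8. E. B. Davies, *Heat kernel bounds, conservation of probability and the Feller property*, J. Anal. Math. **58** (1992), 99–119.
9. R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory **10** (1974), 227–236.
10. G. Ewald, D. G. Larman, and C. A. Rogers, *The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika **17** (1970), 1–20.
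11. S. Fiorini, T. Rothvoß, and H. R. Tiwary, *Extended formulations for polygons*, Discrete Comput. Geom. **48** (2012), 658–668.
12. P. M. Gruber, *Asymptotic estimates for best and stepwise approximation of convex bodies II*, Forum Math. **5** (1993), 521–538.
13. W. H. Kautz and R. C. Singleton, *Nonrandom binary superimposed codes*, IEEE Trans. Inform. Theory **10** (1964), 363–377.
14. M. Kwan, L. Sauermann, and Y. Zhao, *Extension complexity of low-dimensional polytopes*, Trans. Amer. Math. Soc. **375** (2022), 4209–4250.
15. O. B. Lupanov, *On an approach to the synthesis of control systems: the principle of local coding*, Problemy Kibernet. **14** (1965), 31–110, in Russian.
16. T. Rothvoß, *Some 0/1 polytopes need exponential size extended formulations*, Math. Program. **142** (2013), 255–268.
17. Y. Shitov, *Sublinear extensions of polygons*, arXiv:1412.0728.
18. M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci. **43** (1991), 441–466.
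19. D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks **94** (2017), 103–114.

*Typographical correction.* The volume estimate in Lemma 5(d) should read $|T^*(x,\delta)|\asymp\delta^{n/2}w_\delta(x)$.
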